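\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage, parskip, enumerate}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\coll}{\operatorname{coll}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{Deterministic Measurement Bounds for Exact Recovery\\ with Arbitrarily Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable recovery of all $s$ sparse signals in $\R^p$ takes on the order of $s\log(p/s)$ measurements. If the support lies in $k$ of $M$ known groups of size at most $B$, and the groups are large, random matrices avoid the logarithm however the groups overlap. We show that randomness is not needed for this. Given any collection of groups, a deterministic polynomial time algorithm builds a matrix with $(2+\epsilon)kB+\mathrm{poly}(k,\log M)$ rows, from which linear programming recovers \emph{every} such signal exactly. Under noise and model mismatch, the $\ell_1$ error is within a constant factor of the perturbation. The leading constant $2$ is the best possible, and the second term involves neither the sizes of the groups nor their overlaps. A variant with entries in $\{0,1\}$ has $\mathcal{O}(kB)+k^{2+\epsilon}\,\mathrm{polylog}(MB)$ rows and works over every field. It gives efficiently decodable binary codes for arbitrary overlapping bursts of errors.
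\end{abstract}

\section{Introduction}

Compressed sensing \cite{CRT,donoho} recovers an $s$ sparse signal of length $p$ from $\mathcal{O}(s\log(p/s))$ linear measurements. If nothing else is known about the signal and recovery is to be stable, the logarithm cannot be removed \cite{DIPW}. Often, though, the support is confined to a few groups from a known list, and the groups on the list overlap:
\begin{itemize}
\item A gene can take part in many pathways, of which only a few are active at a time.
\item An image or a spectrum may occupy a few patches or bands, placed at unknown offsets.
\item Stored bits fail together when they share a row, a wire or a device, and each bit belongs to several such sets.
\end{itemize}

Rao, Recht and Nowak \cite{RRN} put forward the principle that overlap costs nothing. For $k$ active groups out of $M$, each of size at most $B$, they bound the number of Gaussian measurements needed by the overlapping group lasso \cite{jacob} by
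\[
(\sqrt{2\log(M-k)}+\sqrt B)^2k+kB .
\]
This equals $(2+o(1))kB$ for large groups. The guarantee is for one fixed signal, and holds with high probability over the matrix. Moreover, their $k$ counts all the groups that \emph{meet} the support, which can far exceed the number needed to \emph{cover} it. In this paper we ask whether the same count of measurements can be reached by a deterministic matrix, for all signals at once, with $k$ the size of a cover.

Earlier methods that benefit from overlapping groups are randomized. Model based compressive sensing \cite{modelbased} uses $\mathcal{O}(kB+k\log M)$ subgaussian measurements, but needs exact projection onto the model, which is NP-hard for general groups. Approximate projections are developed in \cite{HIS}. They are applied to overlapping groups in \cite{JRD,BKS}, with losses that depend on the target accuracy or on the number of groups containing a coordinate. Sparse random matrices for group models are studied in \cite{IR,BBC}. For disjoint groups, \cite{SPH} approaches $2kB$ Gaussian measurements when this number is close to $p$.

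Deterministic constructions are further from these bounds. Vandermonde matrices give exact recovery from $2s$ measurements, but are ill conditioned. Coherence arguments \cite{devore,EKB} need on the order of $k^2B$ rows even for disjoint groups. Explicit restricted isometries first passed the quadratic barrier in \cite{BDFKK}, and now reach $s^{3/2+o(1)}$ rows in some ranges \cite{KM}. Explicit expanders \cite{CRVW,GUV} give stable recovery from $s\exp(\mathcal{O}((\log\log p)^3))$ rows \cite{BGIKS}. These last two approaches ignore the groups, so no improvement of them can go below $s\log(p/s)$. We know of no earlier deterministic method that stably recovers signals on arbitrary overlapping groups from $\mathcal{O}(kB)$ measurements. Nor do we know of an efficient one, even randomized, that does so for all signals from $(2+\epsilon)kB$.

Our main result (Theorem \ref{thm:sharp}) provides both. Fix $\epsilon>0$. For any collection of groups, we construct in deterministic polynomial time a matrix $\Phi$ whose columns have Euclidean norm at most one, with
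\[
n\le(2+\epsilon)\,kB+C\,(k\log M)^{C}
\]
rows. For every signal $x$ and noise vector $e$, a polynomial time decoder maps $\Phi x+e$ to an estimate $\hat x$ with
\[
\|\hat x-x\|_1\le C\Big(\min_{S}\|x_{S^c}\|_1+\|e\|_1\Big),
\]
where $S$ runs over the unions of $k$ groups and $C$ depends only on $\epsilon$. At least $2kB$ rows are necessary in general, so the bound is tight to a factor arbitrarily close to one once $B$ exceeds a polynomial in $k$ and $\log M$. If we give up the constant $2$, the second term falls to $k^{2+\epsilon}\,\mathrm{polylog}(MB)$, and exact recovery holds over any field.

The construction hashes the coordinates into nested cells, and measures the cell sums at each resolution with an expander. Sending a syndrome for each level of a hierarchy of hashes is an idea from document exchange \cite{IMS,CJLW,haeupler}, and sums over nested cells appear in sparse recovery in \cite{IP}. The hash is chosen by conditional expectations \cite{raghavan}, as are the group testing designs of \cite{PR}. Our stable decoder follows the pattern of enlarging and then pruning a support \cite{modelbased,HIS}, and uses the linear program of \cite{VL} for a partly known support. What is new is that collision counts for \emph{pairs} of groups, taken at all resolutions, certify stable recovery on all $\binom Mk$ unions with only a constant factor loss in the leading term.

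Section \ref{sec:prelim} introduces fractional covers and recalls what we need about expanders. Section \ref{sec:main} builds the matrices, proves exact recovery, and then treats noise. Section \ref{sec:sharp} obtains the constant $2$, and Section \ref{sec:conc} concludes.

\subsection{Notations}

The groups form a collection $\G$ of $M\ge2$ subsets of $[p]=\{1,\dots,p\}$ whose union is $[p]$. The largest has size $B$, so that $B\le p\le MB$. We set $L=\lceil\log_2(2MB)\rceil$. For a vector $x$ and a set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and
\[
x(S)=\sum_{i\in S}x_i .
\]
We write $t_+=\max(t,0)$. The letter $C$ stands for a constant that may change from line to line, and depends only on parameters declared to be fixed. Fixed parameters are taken to be rational. An algorithm is \emph{efficient} if it is deterministic and runs in time polynomial in $M$, $p$ and the bit length of the observations. The exponent may depend on the fixed parameters. When signals take values in an abstract abelian group, additions, subtractions and equality tests count as single steps.

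\section{Preliminaries}
\label{sec:prelim}

We first replace unions of groups by a relaxation that linear programs can handle. We then collect the facts about unstructured sparse recovery that we use.

\subsection{Weights and Covers}

The overlapping group lasso cannot serve as our decoder. Take the groups $\{1,i\}$ for $2\le i\le p$. The norm of \cite{jacob} is then $(x_1^2+(\sum_{i\ge2}|x_i|)^2)^{1/2}$. The signal $(1,0,\dots,0)$ is covered by one group of size two, yet every $h$ with $h_1<0$ is a descent direction there. A Gaussian matrix with fewer than $p$ rows almost surely has such an $h$ in its nullspace. This is consistent with \cite{RRN}, since all the groups meet the support.

We work instead with fractional covers, whose connection with group norms is developed in \cite{OB}. Define the polytope of \emph{weights}
\[
\W_k=\Big\{u=\sum_{G\in\G}\lambda_G\mathbf 1_G ~:~ \lambda_G\ge0,\ \sum_{G\in\G}\lambda_G\le k\Big\}.
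\]
A weight $u$ \emph{covers} $S$ if $u_i\ge1$ for all $i\in S$, and $S$ is \emph{$k$-covered} if some $u\in\W_k$ covers it. Any subset of a union of $k$ groups is $k$-covered. A $k$-covered set has at most $kB$ elements, and every set is $M$-covered. The distance of a signal from the model is
\[
\sigma_{k,s}(x)=\min\{\|x_{S^c}\|_1 : S \text{ is $k$-covered},\ |S|\le s\},\qquad \sigma_k(x)=\sigma_{k,kB}(x).
\]
Minimizing a nonnegative combination of terms $(1-u(a))_+$ over $u\in\W_k$, where the $a$ are given sets, is a linear program. We round its solution to
\[
\core(u)=\{i: u_i\ge1/2\},
\]
which is covered by $2u$.

\begin{definition}
Consider a partition of $[p]$ into \emph{cells}. A coordinate $i$ in the cell $a$ is \emph{crowded} for the weight $u$ if $u_i\ge1$ and $u(a)-u_i\ge1/4$.
\end{definition}

The next lemma lets us pass from a cell to the coordinate that is active in it.

\begin{lemma}\label{lem:iso}
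Let $u^\circ$ cover $S$, and let $u$ be any weight. Suppose that $i\in S\cup\core(u)$ lies in the cell $a$ and is not crowded for $u^\circ+2u$. Then $a$ contains no other element of $S\cup\core(u)$. If also $i\notin\core(u)$, then $u(a)<3/4$.
\end{lemma}
\begin{proof}
The weight $u^\circ+2u$ covers $S\cup\core(u)$, so its total on $a\setminus\{i\}$ must be below $1/4$. This gives the first claim, and also $u(a)<u_i+1/8$, which gives the second.
\end{proof}

\subsection{Expanders and Exact Recovery}

\begin{definition}
A matrix $A$ with entries in $\{0,1\}$ and exactly $D$ ones in each column is a \emph{$(t,\delta)$-expander of degree $D$} if, for every $t'\le t$, any $t'$ columns together have ones in at least $(1-\delta)Dt'$ rows.
\end{definition}

\begin{proposition}[\cite{CRVW}, Section 7; \cite{GUV}, Theorem 1.3]\label{prop:exp}
Fix $\alpha>0$. For integers $N,t\ge1$ and $0<\delta\le1/8$, a $(t,\delta)$-expander with $N$ columns can be constructed deterministically, in time polynomial in $N$ and $1/\delta$, with either of the following bounds on its number of rows:
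\[
\text{\rm(a)}\quad t\,\exp\!\big(C\ln^3(\delta^{-1}\ln(\mathrm e+N/t))\big),
\qquad\qquad
\text{\rm(b)}\quad C\,t^{1+\alpha}\big(\delta^{-1}\ln(\mathrm eN)\big)^{C}.
\]
\end{proposition}

Bound (a) comes from the explicit lossless conductors of \cite{CRVW}, which have $\mathcal O(tD/\delta)$ rows. What matters to us is that its overhead depends on $N/t$ rather than on $N$. Both bounds absorb an extra factor $D$, spent on appending the seed to the output so that no edge is repeated. When a bound exceeds $N$, the identity matrix is used.

\begin{proposition}[\cite{BGIKS}; \cite{FR}, Chapter 13]\label{prop:nsp}
Let $A$ be a $(2t,\delta)$-expander of degree $D$, with $\delta\le1/8$. For every real vector $z$ and every set $T$ of at most $t$ columns,
\[
\|z_T\|_1\le\frac2D\|Az\|_1+4\delta\|z\|_1 .
\]
\end{proposition}

The following decoder is that of \cite{SS,JXHC}. We recall the argument to show that the alphabet plays no role.

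\begin{lemma}\label{lem:flip}
Let $A$ be as in Proposition \ref{prop:nsp}. A vector $z$ with at most $t$ nonzero entries, taken from any abelian group, can be computed from $Az$ in polynomial time.
\end{lemma}
\begin{proof}
Start from the estimate $0$, and let $z'$ be $z$ minus the current estimate, so that $Az'$ is known. If $z'$ has $t'$ nonzero entries with $1\le t'\le 2t$, at least $(1-2\delta)Dt'\ge\frac34Dt'$ rows meet its support exactly once. Hence there are a column $i$ and a value $\gamma\ne0$ such that $Az'$ equals $\gamma$ on more than half of the $D$ rows of that column. Pick any such pair and add $\gamma$ to entry $i$ of the estimate. The number of nonzero entries of $Az'$ drops. This number starts at no more than $Dt$, and would be at least $\frac32Dt$ if $t'$ reached $2t$. Since $t'$ changes by at most one per step, it stays below $2t$, and $z'=0$ after at most $Dt$ steps.
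\end{proof}

\section{Deterministic Measurements for Generic Groups}
\label{sec:main}

We begin with exact recovery. The sparsity $s$ is kept as a separate parameter, which we will need in Section \ref{sec:sharp}.

\begin{theorem}\label{thm:exact}
Fix $0<\epsilon\le1$. Given $\G$ and positive integers $k\le M$ and $s\le kB$, an efficient algorithm builds a matrix $\Psi$ with entries in $\{0,1\}$ and at most
\begin{equation}\label{eq:rows}
C\,s\,(kB/s)^{\epsilon}+C\,k^{2+\epsilon}L^{C}
\end{equation}
rows, with the following property. Every $x$, with entries in any abelian group, whose support is $k$-covered and has size at most $s$, is recovered efficiently from $\Psi x$.
\end{theorem}

The proof rests on two lemmas. The first is a standard form of the method of conditional expectations \cite{raghavan}.

\begin{lemma}\label{lem:round}
Let $X_1,\dots,X_m$ be independent, each uniform on a listed finite set. For $1\le q\le N$ let $Y_q=\sum_cf_{q,c}(X_c)$, where the $f_{q,c}$ are tabulated rational valued functions with values in $[0,\Lambda_q]$. For $0<\eta\le1$, one can find in deterministic polynomial time an outcome at which
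\[
Y_q\le(1+\eta)\,\E Y_q+2\eta^{-1}\Lambda_q\ln N\qquad\text{for all } q .
\]
\end{lemma}
\begin{proof}
Put $Z_q=\prod_c(1+\eta f_{q,c}(X_c)/\Lambda_q)$. The sum $\sum_qZ_q/\E Z_q$ has mean $N$, and by independence its conditional expectations are easy to compute. Fix the $X_c$ one at a time without increasing the conditional expectation. Since $(1+\eta)^t\le1+\eta t$ for $t\in[0,1]$, the resulting outcome has
\[
(1+\eta)^{Y_q/\Lambda_q}\le Z_q\le N\,\E Z_q\le N\exp(\eta\,\E Y_q/\Lambda_q).
\]
Take logarithms and use $\ln(1+\eta)\ge\eta/(1+\eta)$.
\end{proof}

The second lemma is the only step of the construction that looks at the groups. For a partition $\Q$ and a weight $u$, let $\coll_d(\Q,u)$ be the sum of $u_{i_1}\cdots u_{i_d}$ over all ordered $d$-tuples of distinct coordinates that lie in a common cell. Note that
\begin{equation}\label{eq:crowdcoll}
\#\{\text{coordinates crowded for } u\}\le4\coll_2(\Q,u).
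\end{equation}

\begin{lemma}\label{lem:trie}
Fix an integer $r\ge2$ and $0<\eta\le1$. An efficient algorithm finds a positive integer $P\le\max(1,\eta B)$ and partitions $\Q_0,\Q_1,\dots$ of $[p]$ with the following properties. The partition $\Q_0$ has at most $P$ cells, and each cell of $\Q_l$ is a union of at most two cells of $\Q_{l+1}$. For all $l\ge0$, $2\le d\le r$, $K>0$ and $u\in\W_K$,
\begin{equation}\label{eq:coll}
\coll_d(\Q_l,u)\le 2\,\frac{\big((1+2\eta)KB\big)^d}{(2^lP)^{d-1}}+CK^dL^{d+1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $b_0=2L/\eta^2$, $P=\max(1,\lfloor B/b_0\rfloor)$ and $b=(1+2\eta)B/P$. Then $b\le6b_0$. We first color the coordinates with $P$ colors so that each group has at most $b$ coordinates of each color. This is trivial if $P=1$. Otherwise apply Lemma \ref{lem:round} to independent uniform colors, with one sum for each of the $MP\le MB$ pairs of a group and a color. Each sum is then at most $(1+\eta)B/P+2L/\eta\le b$.

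Next regard $[p]$ as a subset of the field with $2^{2L}$ elements. For each color draw an independent uniform polynomial of degree less than $r$ over this field. Label each coordinate by the value at it of the polynomial of its color, read as a string of $2L$ bits. Any $r$ labels within a color are independent and uniform. Two coordinates share a cell of $\Q_l$ if they have the same color and their labels agree in the first $\min(l,2L)$ bits.

For $l\le2L$, $2\le d\le r$ and groups $G_1,\dots,G_d$, not necessarily distinct, let $Y$ count the tuples of distinct coordinates in $G_1\times\dots\times G_d$ that share a cell of $\Q_l$. Then $Y$ is a sum over colors of independent terms in $[0,b^d]$, and
\[
\E Y\le Pb^d\,2^{-l(d-1)}=\frac{((1+2\eta)B)^d}{(2^lP)^{d-1}} .
\]
There are at most $r(2L+1)M^r$ such sums, and $2^{2Lr}$ choices of polynomial for each color. So Lemma \ref{lem:round}, with $1$ in place of $\eta$, efficiently finds polynomials for which every $Y$ is at most $2\E Y+CL^{d+1}$. Multiplying by $\lambda_{G_1}\cdots\lambda_{G_d}$ and summing over the groups gives (\ref{eq:coll}) for $l\le2L$. At $l=2L$ the first term of (\ref{eq:coll}) is at most $2(3K)^d$, and is absorbed by the second. This covers $l>2L$, where $\Q_l=\Q_{2L}$.
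\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Intuition}: Take $s=kB$. Summing $x$ over $\mathcal O(s)$ cells gives a vector short enough to measure in full. The groups tell us which coordinate is responsible for a nonzero cell, unless the cell is crowded. So we learn all but a fraction of the signal. What remains is sparser, and we can afford to measure it at a finer resolution, where fewer cells are crowded. The costs of the successive resolutions form a geometric series.

\emph{The partitions}. Apply Lemma \ref{lem:trie} with $r=2$ and $\eta=1$. By (\ref{eq:crowdcoll}) and (\ref{eq:coll}), there is an absolute constant $C_1\ge1$ such that, for every $u\in\W_{9k}$, the number of crowded coordinates in $\Q_l$ is at most
\[
C_1\Big(\frac{(kB)^2}{2^lP}+k^2L^3\Big).
\]
Set $\beta=2^{-16}$, and for $j\ge0$ define
\[
m_j=\frac{s\,2^{-j}}{(j+2)^2},\qquad t_j=\lceil\beta^{-2}s\,2^{-j}\rceil,\qquad\delta_j=\frac{\beta}{4(j+2)^2}.
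\]
Let $J$ be the least $j$ with $m_j<2C_1k^2L^3$, and note that $J\le L$. For $j<J$ let $\Pp_j=\Q_l$, where $l$ is the least index with $2^lP\ge2C_1(kB)^2/m_j$. Since $P\le B$, this partition has at most $4C_1(kB)^2/m_j$ cells. For $j\ge J$ let $\Pp_j$ be the partition into singletons. Then each $\Pp_{j+1}$ refines $\Pp_j$, and
\begin{equation}\label{eq:crowded}
\text{for all $j\ge0$ and $u\in\W_{9k}$, at most $m_j$ coordinates are crowded for $u$ in $\Pp_j$.}
\end{equation}
We will also use that $m_j\le t_{j+1}$.

\emph{The matrix}. Let $\Pi_jx=(x(a))_{a\in\Pp_j}$ be the vector of cell sums. For $0\le j\le J$, take a $(2t_j,\delta_j)$-expander with one column for each cell of $\Pp_j$. We use Proposition \ref{prop:exp}(a) for $j<J$, and Proposition \ref{prop:exp}(b) with $\alpha=\epsilon/2$ for $j=J$. Repeat each row $(j+2)^2$ times. The result $A_j$ is still a $(2t_j,\delta_j)$-expander, and has degree $D_j\ge(j+2)^2$. The matrix $\Psi$ is the stack of $A_0\Pi_0,\dots,A_J\Pi_J$.

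\emph{The number of rows}. Write $R=kB/s\ge1$. For $j<J$ we have $m_j\ge1$, so $t_j\le Cs2^{-j}$. Also $|\Pp_j|/t_j\le4C_1R^24^j(j+2)^2$, so that
\[
\delta_j^{-1}\ln(\mathrm e+|\Pp_j|/t_j)\le C(j+2)^3\ln(\mathrm eR).
\]
The number of rows of $A_j$ is therefore at most
\[
Cs2^{-j}(j+2)^2\exp\big(C\ln^3(j+2)+C(\ln\ln(\mathrm eR))^3\big)\le C\,s\,2^{-j/2}R^\epsilon .
\]
These sum to the first term of (\ref{eq:rows}). At the last level, $s2^{-J}=(J+2)^2m_J$ gives $t_J\le Ck^2L^5$, and $\delta_J^{-1}\le CL^2$. So $A_J$ has at most $Ck^{2+\epsilon}L^C$ rows.

\emph{Recovery}. Let $S$ be the support of $x$, covered by $u^\circ\in\W_k$. Suppose that at level $j$ we hold an estimate $x'$ that differs from $x$ in at most $t_j$ places. At level $0$ we can take $x'=0$. Then $\Pi_j(x-x')$ has at most $t_j$ nonzero entries, so Lemma \ref{lem:flip} computes it from $A_j\Pi_jx-A_j\Pi_jx'$. We now know $\Pi_jx$, and if $j=J$ this is $x$.

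If $j<J$, find by linear programming a $u\in\W_k$ with $u(a)\ge1$ for every $a\in\Pp_j$ having $x(a)\ne0$. The weight $u^\circ$ shows that one exists. Define a new estimate by $x'_i=x(a)$ if $i\in\core(u)$ lies in the cell $a$, and by $x'_i=0$ off $\core(u)$. Both $x$ and $x'$ vanish outside $S\cup\core(u)$. Let $i\in S\cup\core(u)$ be a coordinate that is not crowded for $u^\circ+2u$, and let $a$ be its cell. By Lemma \ref{lem:iso}, $x(a)=x_i$. If $i\in\core(u)$, this says $x'_i=x_i$. If not, then $u(a)<1$, so $x_i=x(a)=0=x'_i$. By (\ref{eq:crowded}), the new estimate is wrong in at most $m_j\le t_{j+1}$ places, and we move on to level $j+1$.
\end{proof}

\subsection{Remarks}

With $s=kB$, the bound (\ref{eq:rows}) is $\mathcal O(kB)$ as soon as $B\ge k^{1+\epsilon}L^C$. The factor $k^2$ comes from examining the groups two at a time, as it does in coherence arguments. Here, however, it does not multiply the group size. When heavy overlap makes $s$ much smaller than $kB$, the first term follows $s$, up to an arbitrarily small power of $kB/s$.

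Over $\F_2$, the nullspace of $\Psi$ is a binary linear code that efficiently corrects every error pattern confined to $k$ of the groups. Its redundancy is $\mathcal O(kB)$ bits in the range above, while a BCH code correcting $kB$ errors is only guaranteed a redundancy of order $kB\log p$.

\subsection{Noisy Observations}

We return to real signals, and observe $y=\Phi x+e$ with $x$ and $e$ arbitrary. Here $\Phi$ is the stack of the rescaled blocks $D_j^{-1}A_j\Pi_j$. Its columns have squared Euclidean norm $\sum_jD_j^{-1}\le\sum_j(j+2)^{-2}<3/4$, so the noise is not being suppressed by scaling.

\begin{theorem}\label{thm:noisy}
An efficient algorithm maps $y=\Phi x+e$ to a vector $\hat x$ with
\[
\|\hat x-x\|_1\le C\big(\sigma_{k,s}(x)+\|e\|_1\big),
\]
where $C$ is an absolute constant. The algorithm is told neither $\sigma_{k,s}(x)$ nor $\|e\|_1$.
\end{theorem}

Apply Proposition \ref{prop:nsp} to each $\Pi_jh$, use $\|\Pi_jh\|_1\le\|h\|_1$, and add. For every $h\in\R^p$ and all sets of cells $T_j\subset\Pp_j$ with $|T_j|\le t_j$, we get
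\begin{equation}\label{eq:cells}
\sum_{j=0}^J\sum_{a\in T_j}|h(a)|\le2\|\Phi h\|_1+\beta\|h\|_1 .
\end{equation}
We first turn this into a statement about coordinates. Call a set \emph{admissible} if it is $9k$-covered and has at most $t_0$ elements.

\begin{lemma}\label{lem:nsp}
If $W$ is admissible, then $\|h\|_1\le4\|h_{W^c}\|_1+4\|\Phi h\|_1$ for all $h\in\R^p$.
\end{lemma}
\begin{proof}
For $i\in W$, let $j(i)\le J$ be the first level at which the cell of $i$ contains no other element of $W$, and call that cell $a_i$. Cells of nested partitions are disjoint or contained in one another, so the $a_i$ are pairwise disjoint. At most $t_0$ elements have $j(i)=0$. An element with $j(i)=j\ge1$ is crowded in $\Pp_{j-1}$ for a weight covering $W$, so there are at most $m_{j-1}\le t_j$ of these. Hence
\begin{align*}
\|h_W\|_1&\le\sum_{i\in W}|h(a_i)|+\sum_{i\in W}\|h_{a_i\setminus W}\|_1\\
&\le 2\|\Phi h\|_1+\beta\|h\|_1+\|h_{W^c}\|_1,
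\end{align*}
by (\ref{eq:cells}) and disjointness. Add $\|h_{W^c}\|_1$ to both sides and use $\beta\le1/2$.
\end{proof}

For the rest of this section, let $S$ attain the minimum in $\sigma_{k,s}(x)$, and put $\xi=\|x_{S^c}\|_1+\beta^{-1}\|e\|_1$. We score a candidate support $V$ by the linear program
\[
F(V)=\min_{v\in\R^p}\ \|v_{V^c}\|_1+\beta^{-1}\|y-\Phi v\|_1 .
\]
Taking $v=x$ shows that
\begin{equation}\label{eq:Fupper}
F(V)\le\|x_{S\setminus V}\|_1+\xi .
\end{equation}
If $S\cup V$ is admissible, then any minimizer $v$ satisfies
\begin{equation}\label{eq:Flower}
\|\Phi(v-x)\|_1\le\beta\,(F(V)+\xi),\qquad\|v-x\|_1\le4\,(F(V)+\xi).
\end{equation}
The first bound follows from $\|\Phi(v-x)\|_1\le\|y-\Phi v\|_1+\|e\|_1$. The second follows from this inequality and Lemma \ref{lem:nsp} with $W=S\cup V$, because $\|(v-x)_{W^c}\|_1\le\|v_{V^c}\|_1+\|x_{S^c}\|_1$. It is thus enough to find a candidate whose score is $\mathcal O(\xi)$. The next lemma shows how to improve a candidate.

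\begin{lemma}\label{lem:enlarge}
Let $V$ be $2k$-covered, with $|V|\le s$ and $\rho=F(V)>0$. One can efficiently compute a set $U$ such that $S\cup V\cup U$ is admissible and, if $\rho\ge\xi$,
\[
F(V\cup U)\le972\,\beta\rho+81\,\xi .
\]
\end{lemma}
\begin{proof}
Let $v$ attain $F(V)$ and put $w=v_{V^c}$, so that $\|w\|_1\le\rho$. For all $j\ge0$ define
\[
\theta_j=2^j\beta\rho/s,\qquad Z_j=\{a\in\Pp_j:|w(a)|\ge2\theta_j\}.
\]
The set $Z_j$ is empty once $2^j>s/\beta$. Let $u$ minimize
\[
E(u)=\sum_{j\ge0}\theta_j\sum_{a\in Z_j}(1-u(a))_+\qquad\text{over } u\in\W_{3k}.
\]
Let $U$ consist of those $i\in\core(u)$ whose cell $a\in\Pp_0$ has $\|w_a\|_1\ge\theta_0$.

Choose $u^\circ\in\W_{3k}$ covering $S\cup V$. Below, crowding always refers to the weight $u^\circ+2u\in\W_{9k}$, which covers $S\cup V\cup U$. The elements of $U$ that are not crowded in $\Pp_0$ lie in distinct cells, so $|U|\le\rho/\theta_0+m_0\le s/\beta+s$. Hence $|S\cup V\cup U|\le t_0$, and this set is admissible.

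Now assume $\rho\ge\xi$. Write
\[
w=g+z+h,\qquad g=x_{S\cup V}-v_V,\quad z=x_{(S\cup V)^c},\quad h=v-x .
\]
The vector $g$ is supported on $S\cup V$ and agrees with $x$ on $S\setminus V$. We have $\|z\|_1\le\xi$, and (\ref{eq:Flower}) gives $\|h\|_1\le8\rho$ and $\|\Phi h\|_1\le2\beta\rho$. Call a pair $(j,a)$ with $a\in\Pp_j$ \emph{noisy} if $\|z_a\|_1\ge\theta_j$ or $|h(a)|\ge\theta_j$. We claim that
\begin{equation}\label{eq:noisy}
\sum_{(j,a)\text{ noisy}}\theta_j\le\nu:=2\xi+24\beta\rho .
\end{equation}

To see this, arrange the pairs in a forest, where the parent of $(j,a)$ is the pair at level $j-1$ whose cell contains $a$. The pairs with $\|z_a\|_1\ge\theta_j$ are finite in number and closed under taking parents. The leaves of this subforest therefore have disjoint cells. Along the path from a leaf $(j,a)$ to its root, the thresholds add up to at most $2\theta_j\le2\|z_a\|_1$. So these pairs contribute at most $2\xi$.

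For the other pairs, let $T_j=\{a\in\Pp_j:|h(a)|\ge\theta_j\}$. Then $|T_j|\le8\rho/\theta_j\le t_j$. A cell $a\in T_j$ with $j<J$ contributes at most $|h(a)|$. The levels $j\ge J$ consist of singletons, and together they contribute at most $2|h_i|$ for each $\{i\}\in T_J$. By (\ref{eq:cells}), the total is at most $2(4\beta\rho+8\beta\rho)$. This proves (\ref{eq:noisy}).

If $a\in Z_j$ and $(j,a)$ is not noisy, then $g(a)\ne0$. So $a$ meets $S\cup V$, and $u^\circ(a)\ge1$. It follows that
\begin{equation}\label{eq:Eu}
E(u)\le E(u^\circ)\le\nu .
\end{equation}

We can now bound the sum of $|x_i|$ over $i\in S\setminus(V\cup U)$. The coordinates with $|x_i|<4\theta_0$ contribute at most $4\beta\rho$. To any other coordinate $i$, attach the level $j$ with $4\theta_j\le|x_i|<8\theta_j$, and its cell $a\in\Pp_j$. If $i$ is not crowded in $\Pp_j$, then Lemma \ref{lem:iso} shows that $g(a)=x_i$ and that $(j,a)$ is attached to no other coordinate. There are three cases.
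\begin{enumerate}[(i)]
\item The coordinate is crowded in $\Pp_j$. By (\ref{eq:crowded}), these contribute at most $\sum_j8\theta_jm_j\le8\beta\rho$.
\item It is not crowded, and $(j,a)$ is noisy. By (\ref{eq:noisy}), these contribute at most $8\nu$.
\item It is not crowded, and $(j,a)$ is not noisy. Then $|w(a)|\ge2\theta_j$. So $a\in Z_j$, and $w$ has $\ell_1$ norm at least $\theta_0$ on the cell of $i$ in $\Pp_0$. Since $i\notin U$, we must have $i\notin\core(u)$, and Lemma \ref{lem:iso} gives $u(a)<3/4$. The pair thus adds at least $\theta_j/4\ge|x_i|/32$ to $E(u)$. By (\ref{eq:Eu}), these coordinates contribute at most $32\nu$.
\end{enumerate}
Altogether $\|x_{S\setminus(V\cup U)}\|_1\le12\beta\rho+40\nu=972\beta\rho+80\xi$, and (\ref{eq:Fupper}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
We maintain a $2k$-covered set $V$ with $|V|\le s$, starting from $V=\emptyset$. If $\rho=F(V)$ is zero, we stop. Otherwise we compute $U$ from Lemma \ref{lem:enlarge}, and a vector $v'$ attaining $\rho'=F(V\cup U)$. Let $u$ minimize $\sum_i|v'_i|(1-u_i)_+$ over $\W_k$. Let $V^+$ be the intersection of $\core(u)$ with the positions of the $\min(s,p)$ largest entries of $v'$ in absolute value. Then $V^+$ is again $2k$-covered and has at most $s$ elements. If $F(V^+)\le\rho/2$, we replace $V$ by $V^+$ and repeat, and otherwise we stop. On stopping, we output a vector $\hat x$ attaining $F(V)$.

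Comparing $u$ with a weight that covers $S$ shows that $v'$ has $\ell_1$ norm at most $2\|v'_{S^c}\|_1$ off $\core(u)$. Off its largest entries it has $\ell_1$ norm at most $\|v'_{S^c}\|_1$. So, whenever $\rho\ge\xi$,
\begin{align*}
F(V^+)&\stackrel{(i)}\le3\|v'_{S^c}\|_1+\rho'\\
&\stackrel{(ii)}\le13\rho'+15\xi\\
&\stackrel{(iii)}\le\rho/4+1068\,\xi .
\end{align*}
Here (i) uses $v'$ as a candidate in $F(V^+)$, (ii) uses $\|v'_{S^c}\|_1\le\|v'-x\|_1+\xi$ and (\ref{eq:Flower}), and (iii) uses Lemma \ref{lem:enlarge} and $13\cdot972\,\beta\le1/4$. The algorithm can therefore stop only when $\rho\le4272\,\xi$. Then (\ref{eq:Flower}) gives $\|\hat x-x\|_1\le C\xi$.

Each round solves a constant number of linear programs, and passes only the set $V$ to the next round. The program defining $F(V)$ has polynomial bit length, uniformly in $V$. Its value is therefore zero or lies in $[2^{-T},2^T]$, with $T$ polynomial in the input length. As the value halves in every round but the last, there are at most $2T+2$ rounds.
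\end{proof}

\section{The Tight Constant}
\label{sec:sharp}

If $\G$ contains $2k$ disjoint groups of size $B$, any matrix with fewer than $2kB$ rows has a nonzero null vector supported on their union. That vector is the difference of two signals on $k$ groups each, which the matrix cannot tell apart. We now match this lower bound, for every pattern of overlap.

\begin{theorem}\label{thm:sharp}
Fix $0<\epsilon\le1$. Given $\G$ and a positive integer $k\le M$, an efficient algorithm builds a matrix $\Phi$, with columns of Euclidean norm at most one and
\[
n\le(2+\epsilon)\,kB+C\,(k\log_2M)^C
\]
rows. For all $x\in\R^p$ and $e\in\R^n$, an efficient decoder maps $y=\Phi x+e$ to a vector $\hat x$ with
\[
\|\hat x-x\|_1\le C\big(\sigma_k(x)+\|e\|_1\big).
\]
In particular, every signal whose support lies in a union of $k$ groups is recovered exactly from noiseless observations.
\end{theorem}

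\begin{proof}
\emph{Intuition}: We split the coordinates into buckets, most of which hold nearly the same constant number of active coordinates, or fewer. A Vandermonde matrix of constant size spends two measurements per active coordinate, and has constant condition number. This finds all but a small fraction of the signal, and Theorem \ref{thm:noisy} finds the rest cheaply.

\emph{Parameters}. Let $0<\delta\le1/16$, and let $\Phi_2$ be the matrix of Theorem \ref{thm:noisy}, built with exponent $1/2$, cover size $\min(3k,M)$ and sparsity $\lceil16\delta kB\rceil$. If $\delta kB\ge1$, it has at most $C_0\sqrt\delta\,kB+C(kL)^C$ rows, with $C_0$ absolute. Fix $\delta$ so that $C_0\sqrt\delta\le\epsilon$. Then fix $r\ge2$ so that $6(1+\epsilon)^{1-r}\le\delta/2$. Set $\tau_0=r/\epsilon$ and $\eta=1/\tau_0$, and take the partitions $\Q_l$ of Lemma \ref{lem:trie} for this $r$ and $\eta$.

We may assume that $kB\ge C_2(kL)^{r+1}$, for a constant $C_2$ as large as we like. Otherwise Theorem \ref{thm:noisy} with $s=kB$ already gives the error bound with $C(kL)^C$ rows. In particular, we assume that $kB\ge\max(\tau_0,1/\delta)$.

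\emph{Buckets and cells}. Since $P\le\max(1,\eta B)$, we have $kB/P\ge\tau_0$. So there is an $l\ge0$ with
\[
\tau:=\frac{(1+2\eta)kB}{2^lP}\in[\tau_0,2\tau_0).
\]
We call the parts of $\Q_l$ \emph{buckets}, and put $\tau'=\lceil(1+\epsilon)\tau\rceil+r\le(1+3\epsilon)\tau$.

Let $S$ attain $\sigma_k(x)$, and let $u^\circ\in\W_k$ cover it. A bucket $b$ is \emph{overloaded} if $|S\cap b|>\tau'$. Such a bucket contributes at least $|S\cap b|\,((1+\epsilon)\tau)^{r-1}$ to $\coll_r(\Q_l,u^\circ)$. By (\ref{eq:coll}), this sum is at most $6kB\tau^{r-1}+Ck^rL^{r+1}$. For $C_2$ large enough, it follows that
\begin{equation}\label{eq:over}
\sum_{b\text{ overloaded}}|S\cap b|\le6(1+\epsilon)^{1-r}kB+Ck^rL^{r+1}\le\delta kB .
\end{equation}

Fix an integer $q$ with $2^q\ge2592\,\tau_0/\delta$. In the rest of the proof, \emph{cell} means a part of $\Q_{l+q}$, so that each bucket consists of at most $2^q$ cells. We have $2^lP\ge kB/(2\tau_0)$. So (\ref{eq:crowdcoll}) and (\ref{eq:coll}) show that, for every weight in $\W_{3k}$, the number of crowded coordinates is at most
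\begin{equation}\label{eq:crowdsharp}
\frac{8\,(9kB)^2}{2^{l+q}P}+Ck^2L^3\le\delta kB ,
\end{equation}
again for $C_2$ large enough.

\emph{The matrix}. Let $H$ be the $2\tau'\times2^q$ Vandermonde matrix with nodes $1,\dots,2^q$, scaled by a positive rational constant so that its columns have Euclidean norm at most $1/2$. Any $2\tau'$ or fewer of its columns are linearly independent. Its dimensions are bounded in terms of $\epsilon$, so
\begin{equation}\label{eq:vander}
\|z\|_1\le C\|Hz\|_1\qquad\text{for every $z$ with at most $2\tau'$ nonzero entries.}
\end{equation}
In each bucket, assign distinct columns of $H$ to the cells, and apply $H$ to the vector of cell sums. This defines a matrix $\Phi_1$ with at most
\[
2\tau'\cdot2^lP\le2(1+3\epsilon)(1+2\eta)kB\le(2+14\epsilon)kB
\]
rows. Let $\Phi$ be the stack of $\Phi_1$ and $\Phi_2$, and let $y_1,y_2$ be the corresponding parts of $y$. The columns of $\Phi$ have squared norm at most $1/4+3/4$.

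\emph{Estimating the cell sums}. Put $\xi=\|x_{S^c}\|_1+\|e\|_1$. In each bucket, find the vector indexed by its cells, with at most $\tau'$ nonzero entries, that best fits the observations from that bucket in the $\ell_1$ norm. This takes at most $2^{2^q}$ small linear programs per bucket. Call the resulting estimates $\hat z_a$.

In a bucket that is not overloaded, the vector of sums $x_S(a)$ is one of the candidates. Its misfits, added over all buckets, are at most $\|\Phi_1x_{S^c}\|_1+\|e\|_1\le C\xi$. By the triangle inequality and (\ref{eq:vander}), the errors $|\hat z_a-x_S(a)|$ in these buckets add up to at most $C_3\xi$, for a constant $C_3$. In an overloaded bucket $b$, at most $\tau'+|S\cap b|\le2|S\cap b|$ cells have a nonzero error. Set
\[
\theta=\frac{C_3\,\xi}{\delta kB},
\]
and call a cell \emph{bad} if $|\hat z_a-x_S(a)|>\theta$. By (\ref{eq:over}), there are at most $3\delta kB$ bad cells. This also holds when $\xi=0$.

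\emph{From cells to coordinates}. For $t\ge0$ let
\[
E_t(u)=\sum_{a\,:\,|\hat z_a|>t}(1-u(a))_+ .
\]
A cell with $|\hat z_a|>\theta$ is bad or meets $S$, so $E_\theta(u^\circ)\le3\delta kB$. The decoder finds the least $t$, among $0$ and the numbers $|\hat z_a|$, for which some $u\in\W_k$ has $E_t(u)\le3\delta kB$, and takes such a $u$. The largest of these candidates not exceeding $\theta$ defines the same function as $\theta$ does. Hence $t\le\theta$, and $E_\theta(u)\le3\delta kB$. Define $x'_i=\hat z_a$ if $i\in\core(u)$ lies in the cell $a$, and $x'_i=0$ off $\core(u)$.

The set $W=S\cup\core(u)$ is covered by $u^\circ+2u\in\W_{3k}$. Let $S_1$ consist of the $i\in W$ for which one of the following holds, where $a$ is the cell of $i$:
\begin{enumerate}[(i)]
\item $i$ is crowded for $u^\circ+2u$;
\item $i$ is not crowded, and $a$ is bad;
\item $i$ is not crowded, $|\hat z_a|>\theta$ and $u(a)<3/4$.
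\end{enumerate}
Elements of $W$ that are not crowded lie in distinct cells. So (\ref{eq:crowdsharp}), the count of bad cells and the bound on $E_\theta(u)$ give $|S_1|\le(1+3+12)\delta kB$.

Let $i\in W\setminus S_1$. Lemma \ref{lem:iso} gives $x_S(a)=(x_S)_i$, and $a$ is not bad. If $i\in\core(u)$, then $|x'_i-(x_S)_i|\le\theta$. If not, then $u(a)<3/4$ by the same lemma. Since (iii) fails, $|\hat z_a|\le\theta$, and so $|x'_i-(x_S)_i|=|x_S(a)|\le2\theta$. Both $x'$ and $x_S$ vanish off $W$, and $|W|\le3kB$. Therefore
\[
\|(x-x')_{S_1^c}\|_1\le\|x_{S^c}\|_1+6\theta kB\le C\xi .
\]

\emph{The remainder}. The set $S_1$ is $\min(3k,M)$-covered and has at most $16\delta kB$ elements. So Theorem \ref{thm:noisy}, applied to $y_2-\Phi_2x'$, estimates $x-x'$ with $\ell_1$ error at most $C\xi$. Adding $x'$ to this estimate gives $\hat x$.

In all cases we have used at most $(2+15\epsilon)kB+C(kL)^C$ rows. Any fixed power of $\log_2(2B)$ is $o(B)$, so after enlarging $C$ the last term is at most $\epsilon kB+C(k\log_2M)^C$. Replacing $\epsilon$ by $\epsilon/16$ completes the proof.
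\end{proof}

\section{Conclusion}
\label{sec:conc}

For large groups, the count of about $2kB$ measurements in \cite{RRN} does not depend on randomness. It is attained by matrices built deterministically from the list of groups, whatever their overlaps. A single matrix serves all signals covered by $k$ groups, recovery is stable and efficient, and in general no matrix with fewer than $2kB$ rows can serve them all.

The results have limits. The error is controlled in $\ell_1$, and we do not obtain a restricted isometry in $\ell_2$. The constants are far too large for practice, and in Theorem \ref{thm:sharp} the exponents grow as $\epsilon$ shrinks. Finally, our second term is at least quadratic in $k$, where random matrices achieve $k\log M$. Whether a deterministic construction can make it nearly linear for arbitrary overlapping groups remains open.

\end{document}
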